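# Oracle Inequalities for the Expected Reward in Weighted Likelihood Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted likelihood policy search (WLPS) fits a policy to reward-weighted actions and selects the policy model by an information criterion. The existing justification of this criterion is asymptotic and does not bound the reward of the selected policy. We prove that, with rescaled weights, the criterion controls this reward in finite samples. The data are one trajectory of length $n$ in an arbitrary environment. Rewards lie in $[0,1]$, and actions are chosen from the recorded history by a behavior policy that may be unknown. Performance is the $\beta$-discounted value averaged over the visited histories.

For countable classes, and for parametric models of bounded curvature on a cube, the selected policy falls short of any candidate by at most (Kullback–Leibler divergence + penalty)$/(n(1-\beta))$ in expectation. If the behavior policy lies in a model with $m$ parameters, the loss relative to it is $O(m\ln n/(n(1-\beta)))$ with high probability. Earlier guarantees for general classes of unknown stochastic policies decay as $n^{-1/2}$. For countable classes, a mixture variant also competes with distant candidates of finite $\chi^2$ divergence. Under uniform mixing, rectangular weights give the rate $(\ln n)^2/n$ for the average reward, whereas no discount factor guarantees better than $n^{-3/4}$. Worst-case lower bounds show that both terms of the oracle inequality are necessary.

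## 1 Introduction

Many direct policy search (DPS) methods in reinforcement learning (RL) improve a policy by imitating past actions in proportion to the rewards that followed them [1, 2, 3]. Ueno, Hayashi, Washio and Kawahara [4] formulated this update as weighted likelihood estimation on one long trajectory. They proposed to select the policy model by the weighted log-likelihood minus the penalty $\frac m2\ln n$ of the Bayesian information criterion (BIC) [5]. Their goal was a model with high expected reward. They used the likelihood as a substitute because comparing rewards seemed to require new samples for every model. How much reward is lost by this substitution was left open, as were the finite-sample behavior of the estimator and the choice of the discount factor.

In this paper, we show that the penalized weighted likelihood obeys an oracle inequality for the reward itself. Let $\hat\pi$ be the selected policy, and let $J$ be the normalized discounted value averaged over the visited histories. Under Assumptions 1–3 below, every candidate $\pi$ satisfies
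$$
\mathbb E J(\hat\pi)\ \ge\ \mathbb E J(\pi)-\frac{\mathrm{KL}_n(\pi)+\mathrm{pen}(\pi)}{n(1-\beta)}. \tag{1}
$$
Here $\mathrm{KL}_n(\pi)$ is the Kullback–Leibler (KL) divergence between the law of the data and the trajectory law of $\pi$. The numerator is the redundancy of a two-part code for the actions. The usual passage from likelihood to reward, through Pinsker's inequality, takes a square root of this quantity, and (1) shows that reward weights remove it. The result needs no Markov property, mixing, resets, value function model, or knowledge of the action probabilities.

Our contributions are the following.

1. We prove an exponential inequality between the weighted likelihood ratio and the gain in value, although the weights depend on the future (Theorem 1). It makes the information criterion and the marginal weighted likelihood lower confidence bounds on policy improvement (Theorem 2).
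2. We derive (1) and a high-probability version (Theorem 3). For countable classes, we obtain a variant that competes with candidates far from the behavior policy (Theorem 4).
3. For the average reward under uniform mixing, we show that rectangular weights attain a rate that no discount factor attains (Corollary 1 and Theorem 5).
4. We prove worst-case lower bounds for both terms of (1), and we characterize the local scores whose increase never lowers the reward (Theorems 6 and 7).

Section 2 describes the setting, and Section 3 proves the basic inequality. Section 4 treats model selection, and Section 5 treats optimality. Section 6 discusses the results and their limits. The longer proofs are in the supporting material at the end.

**Related Works** Improvement and convergence of reward-weighted updates have been studied mainly with exact expectations [1, 3, 6, 7, 8]. Finite-sample certificates are usually built from importance weights with known action probabilities, on bandit rounds or episodes [9, 10, 11, 12]. Optimal sequential certification is studied in [13]. The closest of these ideas are the betting factors of [10], the logarithmic surrogate of [11], and logarithmic smoothing [12]. For one episode, our likelihood ratio is bounded above by a betting factor, so we claim no better test when the behavior policy is known. The advantage of the weighted likelihood is that its maximizer does not depend on that policy.

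With an unknown behavior policy, the safe improvement bounds of [14] for finite models and of [15] for value function classes decay as $n^{-1/2}$. The same holds for behavior cloning with general stochastic policy classes [16]. Rates of order $1/n$, up to logarithms, are known for deterministic demonstrators [16], for data close to an optimal deterministic policy [17], and in expectation for tabular classes [18]. We know of no earlier rate of this order for general stochastic classes. The model selection results of [19, 20] concern models of values or rewards.

The step from an exponential inequality to a penalized risk bound is that of Barron and Cover [21] and Zhang [22]. Averaging over families of disjoint blocks is Hoeffding's device, as developed by Janson [23]. Discounting is represented by a random horizon in [24], and targets that depend on the observed path are used in [25]. Theorem 7 is an analogue of Bernardo's characterization of the logarithmic score [26].

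## 2 Preliminary: WLPS

At time $t$ the agent has seen the history $h_t=(x_1,u_1,r_1,\dots,x_t)$. It takes an action $u_t$ and receives a reward $r_t$ and an observation $x_{t+1}$. A policy is a conditional density $\pi(u|h)$ with respect to a fixed measure on the actions. The data are $h_{n+1}$.

**Assumption 1.** *All rewards lie in $[0,1]$.*

**Assumption 2.** *The action $u_t$ is drawn from a behavior policy $\pi_b(\cdot|h_t)$. The pair $(r_t,x_{t+1})$ is then drawn from a kernel, given $(h_t,u_t)$, that does not depend on the policy.*

Assumption 2 excludes a behavior policy that uses hidden information about the environment. The kernels are otherwise arbitrary, so Markov decision processes (MDPs), partially observed processes and nonstationary processes are all covered. We write $\mathbb E$ for expectation under $\pi_b$, and $\mathbb E^\pi[\,\cdot\,|h_i]$ for expectation when $\pi$ takes control at $h_i$.

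WLPS [4] maximizes
$$
\sum_{t=1}^n Q_t^\beta\ln\pi(u_t|h_t),\qquad Q_t^\beta:=\sum_{j=t}^n\beta^{j-t}r_j,\quad \beta\in[0,1),
$$
in each model. It compares models after subtracting $\frac m2\ln n$, where $m$ is the number of parameters. Since $Q^\beta_t$ depends on later actions, the standard martingale argument for likelihood ratios does not apply.

## 3 Proposed framework: random windows

In this section, we write the weighted log-likelihood as an average over random ways of cutting the trajectory into windows (Lemma 1). We then compare it with the value, one window at a time (Theorem 1).

### 3.1 Overview of window designs

**Definition 1.** *A window design consists of a random collection $\mathcal W$ of disjoint intervals of $\{1,\dots,n\}$, independent of the data, and a return $R_W\in[0,1]$ for each interval $W=[i,j]$ that is a function of $h_{j+1}$. Put*
$$
p_W:=\Pr(W\in\mathcal W),\qquad N:=\sum_Wp_W>0,\qquad w_t:=\sum_{W\ni t}p_WR_W .
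$$
*For a policy $\pi$, let $\pi(W):=\prod_{t\in W}\pi(u_t|h_t)$ and $V_W(\pi):=\mathbb E^\pi[R_W|h_i]$. Its weighted log-likelihood and its value are*
$$
L(\pi):=\sum_{t=1}^nw_t\ln\pi(u_t|h_t)=\sum_Wp_WR_W\ln\pi(W),\qquad J(\pi):=\frac1N\sum_Wp_WV_W(\pi). \tag{2}
$$

We use the convention $0\ln0=0$. For a data-dependent policy $\hat\pi$, the value $J(\hat\pi)$ is the function $J$ evaluated at $\hat\pi$. It therefore refers to fresh continuations of the visited histories. Disjointness gives
$$
\sum_{W\ni t}p_W\le1,\qquad w_t\le1,\qquad \sum_Wp_W|W|\le n. \tag{3}
$$

We use three designs.

* **Episodic design.** The trajectory consists of $N$ independent episodes of equal length from a fixed initial state, and policies read only the current episode. The windows are the episodes, and $R_W$ is the normalized return. Then $J$ is the expected return.
* **Rectangular design.** Cut the time axis every $\ell$ steps with a uniform random offset, keep the complete windows, and let $R_{[i,j]}=r_j$. Every interval of length $\ell$ has $p_W=1/\ell$, and $N=(n-\ell+1)/\ell$. Away from the ends, $w_t$ is the mean of $r_t,\dots,r_{t+\ell-1}$.
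* **Discounted design.** Cut before time 1, and cut after each of the times $1,\dots,n$ independently with probability $1-\beta$. The windows lie between consecutive cuts, and $R_{[i,j]}=r_j$.

The last design reproduces the WLPS objective up to scale.

**Lemma 1.** *In the discounted design, $w_t=(1-\beta)Q^\beta_t$, $N=n(1-\beta)$, and*
$$
J(\pi)=\frac1n\Big\{\frac{v_1(\pi)}{1-\beta}+\sum_{i=2}^nv_i(\pi)\Big\},\qquad v_i(\pi):=(1-\beta)\,\mathbb E^\pi[Q_i^\beta\,|\,h_i].
$$

*Proof.* Some window contains $t$ and ends at $j\ge t$ with probability $(1-\beta)\beta^{j-t}$, which gives $w_t$. The number of windows equals the number of random cuts, which gives $N$. Finally, $p_{[1,j]}=(1-\beta)\beta^{j-1}$, and $p_{[i,j]}=(1-\beta)^2\beta^{j-i}$ for $i\ge2$. $\square$

Thus $J$ averages the normalized discounted value, truncated at time $n$, over the visited histories. The initial history is counted $1/(1-\beta)$ times.

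### 3.2 Weighted likelihood and policy improvement

For $W=[i,j]$, let $P^\pi_W$ be the law of $h_{j+1}$ when $\pi$ takes control at $h_i$, and let $\rho_W:=\pi(W)/\pi_b(W)$. For $s\in(0,1]$, define
$$
\mathrm{KL}_n(\pi):=\sum_{t=1}^n\mathbb E\,\mathrm{KL}\big(\pi_b(\cdot|h_t)\,\|\,\pi(\cdot|h_t)\big),\qquad
D_s(\pi):=\sum_Wp_W\frac{\mathbb E[\rho_W^{-s}|h_i]-1}{s}.
$$
The object of our analysis is the gain in likelihood minus the gain in value:
$$
\Lambda(\pi):=L(\pi)-L(\pi_b)-N\{J(\pi)-J(\pi_b)\}.
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every window design and every fixed policy $\pi$:*

*(a) $\mathbb E\,e^{\Lambda(\pi)}\le1$.*

*(b) $\mathbb E\Lambda(\pi)\ge-\sum_Wp_W\,\mathbb E\,\mathrm{KL}(P^{\pi_b}_W\|P^\pi_W)\ge-\mathrm{KL}_n(\pi)$.*

*(c) For $s\in(0,1]$, we have $\Lambda(\pi)\ge-D_s(\pi)-s^{-1}\ln(1/\delta)$ with probability at least $1-\delta$.*

*Proof.* We need one auxiliary fact.

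**Lemma 2.** *For each $W=[i,j]$, let $Z_W\in[-\infty,\infty)$ be a function of $h_{j+1}$ with $\mathbb E[e^{Z_W}|h_i]\le1$. Then $\mathbb E\exp(\sum_Wp_WZ_W)\le1$.*

To see this, fix a collection of disjoint intervals. Conditioning successively at their left endpoints, from the last to the first, gives $\mathbb E\exp(\sum_{W\in\mathcal W}Z_W)\le1$. The sum $\sum_Wp_WZ_W$ is the mean of $\sum_{W\in\mathcal W}Z_W$ over $\mathcal W$, so Jensen's inequality proves the lemma.

Now fix $W=[i,j]$, omit its subscript, and put $\Delta:=V(\pi)-V(\pi_b)$. A change of measure gives $\mathbb E[\rho Y|h_i]\le\mathbb E^\pi[Y|h_i]$ for every nonnegative function $Y$ of $h_{j+1}$. This does not require absolute continuity. Taking $Y=R$ and $Y=1-R$, we obtain
$$
\mathbb E[R(\rho-1)|h_i]\le\Delta,\qquad \mathbb E[(1-R)(\rho-1)|h_i]\le-\Delta. \tag{4}
$$
By (2), $\Lambda(\pi)=\sum_Wp_W(R_W\ln\rho_W-\Delta_W)$.

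(a) Since $R\in[0,1]$, we have $\rho^R\le1+R(\rho-1)$. Hence $\mathbb E[\rho^R|h_i]\le1+\Delta\le e^\Delta$. Apply Lemma 2 to $Z=R\ln\rho-\Delta$.

(b) We may assume that the sum of divergences is finite. Since $\ln\rho\le\rho-1$, we have $R\ln\rho\ge\ln\rho-(1-R)(\rho-1)$. By (4),
$$
\mathbb E[R\ln\rho|h_i]\ge-\mathrm{KL}(P_W^{\pi_b}\|P_W^\pi)+\Delta .
$$
Summing gives the first inequality. The second follows from the chain rule and (3).

(c) Convexity gives $\rho^{-s}-1\ge-s(\rho-1)$. Therefore
$$
\rho^{-sR}\le1+R(\rho^{-s}-1)=\rho^{-s}-(1-R)(\rho^{-s}-1)\le\rho^{-s}+s(1-R)(\rho-1).
$$
Put $d:=(\mathbb E[\rho^{-s}|h_i]-1)/s$. By (4), $\mathbb E[\rho^{-sR}|h_i]\le1+s(d-\Delta)\le e^{s(d-\Delta)}$. Apply Lemma 2 to $Z=-s(R\ln\rho-\Delta+d)$, with $Z=-\infty$ when $d=\infty$, and use Markov's inequality. $\square$

The scale of the weights matters. In the episodic design with $R_W\equiv1$ and mutually absolutely continuous policies, multiplying the weights by a constant larger than one destroys (a), unless $\pi$ and $\pi_b$ generate the same law.

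## 4 Model selection with reward guarantees

### 4.1 Information criterion and oracle inequality

**Assumption 3.** *The candidate set $\Pi$ and the penalty are fixed in advance and are of one of two kinds.*

*(C) The set $\Pi$ is countable, and $\sum_{\pi\in\Pi}e^{-\mathrm{pen}(\pi)}\le1$.*

*(P) The set $\Pi$ is a countable union of models $M_k=\{\pi_\theta:\theta\in[0,1]^{m_k}\}$ with prior weights $q_k>0$, where $\sum_kq_k\le1$. In $M_k$, the function $\ln\pi_\theta(u|h)$ is twice continuously differentiable in $\theta$, with Hessian $\succeq-\kappa_kI$ for some $\kappa_k\ge0$ and all $\theta,u,h$. The penalty on $M_k$ is a constant*
$$
\mathrm{pen}_k\ \ge\ \frac{m_k}2\ln n+m_k\Big(\ln3+\frac{\kappa_k}4\Big)+\ln\frac1{q_k}. \tag{5}
$$

Identifiability and an invertible information matrix are not required.

**Algorithm 1** (penalized weighted likelihood)**.**

1. *Compute the weights $w_t$ from the sample sequence.*
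2. *Return a policy $\hat\pi\in\Pi$ that maximizes $\mathcal{IC}(\pi):=L(\pi)-\mathrm{pen}(\pi)$.*

We assume that maxima are attained. An optimization error $\epsilon$ adds $\epsilon/N$ to the losses in Theorem 3. With finitely many models, the last two terms of (5) can be replaced by one common constant, which does not affect the selection. In the discounted design, Algorithm 1 is then exactly the selection step of [4], applied to the rewards $(1-\beta)r_t$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. There is a random variable $G$ with $\mathbb Ee^G\le1$ such that, simultaneously for all $\pi\in\Pi$,*
$$
N\{J(\pi)-J(\pi_b)\}\ \ge\ \mathcal{IC}(\pi)-L(\pi_b)-G. \tag{6}
$$
*In particular, $\mathbb EG\le0$, and $G\le\ln(1/\delta)$ with probability at least $1-\delta$.*

*Under Assumptions 1 and 2 alone, let $q$ be any prior on policies, and draw $\tilde\pi$ from the posterior proportional to $e^{L}dq$. With probability at least $1-\delta$,*
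$$
N\{J(\tilde\pi)-J(\pi_b)\}\ \ge\ \ln\int e^{L(\pi)}q(d\pi)-L(\pi_b)-\ln\frac1\delta. \tag{7}
$$

Section A of the supporting material contains the proof. The integral in (7) is the marginal weighted likelihood of [4] with rescaled weights, apart from transition factors that cancel. Computing these confidence bounds requires $\pi_b$. Running Algorithm 1 does not, and neither does our main result.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and let $\hat\pi$ be the output of Algorithm 1. Fix $\pi\in\Pi$.*

*(a) In expectation,*
$$
\mathbb EJ(\hat\pi)\ge\mathbb EJ(\pi)-\frac{\mathrm{KL}_n(\pi)+\mathrm{pen}(\pi)}N .
$$

*(b) For $s\in(0,1]$, with probability at least $1-2\delta$,*
$$
J(\hat\pi)\ge J(\pi)-\frac{D_s(\pi)+\mathrm{pen}(\pi)+(1+1/s)\ln(1/\delta)}N .
$$

*(c) If $\pi_b\in\Pi$, then with probability at least $1-\delta$,*
$$
J(\hat\pi)\ge J(\pi_b)-\frac{\mathrm{pen}(\pi_b)+\ln(1/\delta)}N .
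$$

*Proof.* Apply (6) to $\hat\pi$, and use $\mathcal{IC}(\hat\pi)\ge\mathcal{IC}(\pi)$. Subtracting $N\{J(\pi)-J(\pi_b)\}$ from both sides gives
$$
N\{J(\hat\pi)-J(\pi)\}\ge\Lambda(\pi)-\mathrm{pen}(\pi)-G. \tag{8}
$$
Parts (a) and (b) follow from Theorem 1(b) and 1(c). Part (c) follows from $\Lambda(\pi_b)=0$. $\square$

For example, suppose that $N$ episodes come from an unknown member of a finite class of stochastic policies. With probability at least $1-\delta$, reward-weighted maximum likelihood loses at most $\ln(|\Pi|/\delta)/N$ relative to that policy. The bound is the same for every episode length, observation space and action space.

### 4.2 Competing with distant policies

For a candidate far from $\pi_b$, the term $\mathrm{KL}_n(\pi)/N$ does not vanish as $n$ grows. We can reduce it by mixing each candidate with a predictor of the behavior.

Assume (C), and let $q(\pi)\propto e^{-\mathrm{pen}(\pi)}$. Let $\pi^\circ$ be the ordinary Bayesian predictor of the next action, defined by
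$$
\prod_{t\le k}\pi^\circ(u_t|h_t)=\sum_{\pi\in\Pi}q(\pi)\prod_{t\le k}\pi(u_t|h_t)\qquad\text{for all }k.
$$
It is itself a policy. Since $q(\pi)\ge e^{-\mathrm{pen}(\pi)}$, it satisfies
$$
\mathrm{KL}_n(\pi^\circ)\le\mathcal R:=\inf_{\pi\in\Pi}\{\mathrm{KL}_n(\pi)+\mathrm{pen}(\pi)\}. \tag{9}
$$

**Algorithm 2** (weighted likelihood of mixtures)**.**

1. *Fix $\lambda\in(0,1/2]$, and run $\pi^\circ$ along the sample sequence.*
2. *Return a policy $\hat\pi_\lambda\in\Pi$ that maximizes*
$$
\sum_Wp_WR_W\ln\{(1-\lambda)\pi^\circ(W)+\lambda\pi(W)\}-\mathrm{pen}(\pi).
$$

This objective is a relative of logarithmic smoothing [12], with $\pi^\circ$ in place of the known action probabilities. Define
$$
\chi^2(\pi):=\frac1N\sum_Wp_W\,\mathbb E\,\chi^2(P^\pi_W\|P^{\pi_b}_W).
$$

**Theorem 4.** *Suppose that Assumptions 1, 2 and 3(C) hold. For every $\pi\in\Pi$,*
$$
\mathbb E\{J(\pi)-J(\hat\pi_\lambda)\}\le12\lambda\chi^2(\pi)+\frac{50\mathcal R+\mathrm{pen}(\pi)}{\lambda N}. \tag{10}
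$$
*If $B\ge\mathcal R+\mathrm{pen}(\pi)$ and $C\ge\chi^2(\pi)$ are positive and $\lambda=\min\{1/2,\sqrt{B/(CN)}\}$, the right side is at most $62\sqrt{BC/N}+100B/N$.*

Section B contains the proof. The choice $\lambda=N^{-1/2}$, for $N\ge4$, needs no tuning and gives the bound $\{12\chi^2(\pi)+50\mathcal R+\mathrm{pen}(\pi)\}/\sqrt N$. Hence one sample sequence suffices to compare models by their reward, provided that it covers the best candidate and that some candidate predicts the behavior well.

### 4.3 Average reward and the discount factor

The objective in [4] is the long-run average reward $\eta(\pi)$. To reach it, we use a mixing condition.

**Assumption 4.** *The environment is a time-homogeneous MDP, and the candidates are stationary. There are $C_0\ge1$ and $\tau>0$ such that $|\mathbb E^\pi[r_\ell|x_1=x]-\eta(\pi)|\le C_0e^{-\ell/\tau}$ for all $\pi\in\Pi$, $x$ and $\ell$.*

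**Corollary 1.** *Suppose that Assumptions 1–4 hold. Use Algorithm 1 with the rectangular design and $\ell=\lceil\tau\ln(C_0n)\rceil$, where $1\le\ell\le n/2$. Then every $\pi\in\Pi$ satisfies*
$$
\mathbb E\,\eta(\hat\pi)\ge\eta(\pi)-\frac{2\ell\{\mathrm{KL}_n(\pi)+\mathrm{pen}(\pi)\}+2}n .
$$
*If $\pi_b\in\Pi$, then the following both hold with probability at least $1-\delta$:*

*(a) $\eta(\hat\pi)\ge\eta(\pi_b)-[2\ell\{\mathrm{pen}(\pi_b)+\ln(1/\delta)\}+2]/n$.*

*(b) If $\mathcal{IC}(\hat\pi)\ge L(\pi_b)+2+\ln(1/\delta)$, then $\eta(\hat\pi)\ge\eta(\pi_b)$.*

*Proof.* We have $|J(\pi)-\eta(\pi)|\le1/n$ on $\Pi$, and $n/(2\ell)\le N\le n$. The first claim follows from Theorem 3(a). Claims (a) and (b) follow from (8) and (6) on the event $G\le\ln(1/\delta)$. $\square$

The corollary applies conditionally to consecutive segments of one trajectory. Suppose that we iterate $T$ times and accept an update only when it passes the test in (b) at level $\delta/T$. Then, with probability at least $1-\delta$, the average reward never decreases, even when the model changes.

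For a fixed parametric model, the loss in (a) is $O((\ln n)^2/n)$. Discounting is known to bias average-reward updates [27], and [4] asked how $\beta$ should be tuned. The next theorem shows that no tuning matches rectangular weights.

**Example** Let $u_t=\pm1$ and $x_t=u_{t-1}$, with $u_0$ uniform. Let $r_t=\frac12+au_t+bu_{t-1}$, where $|a|,|b|\le\frac14$. The model is $\pi_\theta(u)=(1+\theta u)/2$ with $|\theta|\le\frac12$, and the behavior policy has $\theta=0$. Then $\eta(\theta)=\frac12+(a+b)\theta$. The rectangular design with $\ell=2$ has $J=\eta$, so by Theorem 3(c) its loss is $O(\ln(n/\delta)/n)$ for all $a,b$.

**Theorem 5.** *In this example, for every $n\ge3$ and every $\beta\in[0,1)$, there are $a,b$ such that the WLPS estimator with discount factor $\beta$ satisfies*
$$
\Pr\{\eta(\hat\theta)\le\eta(0)-10^{-5}n^{-3/4}\}\ge36^{-2}.
$$

Section C contains the proof.

## 5 Optimality of the weighted likelihood

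We now ask whether another method could do better. A *rule* is a possibly randomized map from the data to a policy. It may depend on $\Pi$ and on the design, but not on the environment or on $\pi_b$. An *instance* is an environment together with a behavior policy.

**Theorem 6.** *Part (a) concerns the discounted design. Parts (b)–(d) concern the episodic design.*

*(a) Let $\beta\ge1/2$, and let $m$ be an integer with $1\le m\le N$. There is a class of $2^m$ policies such that every rule has $\mathbb E\{J(\pi_b)-J(\hat\pi)\}\ge m/(120N)$ in some MDP with $\pi_b\in\Pi$.*

*(b) For every $N$ there is a class of two policies with the following property. Every rule that ignores the rewards has, in some instance with $\pi_b\in\Pi$, loss $J(\pi_b)-J(\hat\pi)\ge1/(8\sqrt N)$ with probability at least $1/6$.*

*(c) For every $a\in(0,1/2]$ there is a class of two policies with the following property. For every $N$ and every rule with output in $\Pi$, some instance and some $\pi\in\Pi$ satisfy, with probability at least $1/3$,*
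$$
J(\pi)-J(\hat\pi)\ge\frac{a^2}{1+a}\ge(1-3a)\frac{\mathrm{KL}_n(\pi)}N .
$$

*(d) For $0<a\le b\le1/2$ there is a class of three policies with the following property. For every $N$ and every rule, some instance and some $\pi\in\Pi$ satisfy $\min_{\pi'\in\Pi}\mathrm{KL}_n(\pi')/N\le a^2$, $\chi^2(\pi)\le6b^2$, and $\mathbb E\{J(\pi)-J(\hat\pi)\}\ge ab/4$.*

Section D contains the proof. Part (a) matches the upper bound $m\ln2/N$, including its dependence on $\beta$. Part (b), which is in the spirit of a lower bound in [16], shows that the rewards are needed for the rate in Theorem 3(c).

In the instances of part (c), the likelihood ratios are bounded above and below. Theorem 3(b) with $s=N^{-1/2}$ then bounds the loss by $\mathrm{KL}_n(\pi)/N+o(1)$. Hence no rule with output in $\Pi$ has a high-probability guarantee with a coefficient smaller than one. Part (d) shows that the product of misspecification and distance in Theorem 4 is necessary.

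The form of the objective is also forced. Consider one-step problems with finitely many contexts, three actions, rewards $r(x,u)\in[0,1]$, and strictly positive policies. A *local score* is a function $\varphi(r,p)$ that is differentiable in $p\in(0,1)$. It defines the objective $\Phi(\pi):=\mathbb E\,\varphi(r,\pi(u|x))$. We call $\varphi$ *safe* if $\Phi(\pi)>\Phi(\pi_b)$ implies $\eta(\pi)\ge\eta(\pi_b)$ in all such problems, where $\eta$ is the expected reward.

**Theorem 7.** *A local score is safe if and only if $\varphi(r,p)=(a+br)\ln p+c(r)$ for some constants $a,b\ge0$ and some function $c$.*

Section E contains the proof.

## 6 Discussion

We have shown that the penalized weighted likelihood controls the value of the selected policy in finite samples, and that the resulting inequality is tight in the worst case. We close with an interpretation and with the questions that remain.

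### 6.1 Statistical interpretation of the fast rate

The following heuristic is not used in the proofs. Consider the episodic design with one parameter, and let $g$ be the slope of the reward. The unweighted estimator errs by about $N^{-1/2}$ and may lose $|g|N^{-1/2}$. Reward weights also move the estimator uphill by about $|g|$, which gains about $g^2$. The net change $g^2-|g|N^{-1/2}$ is at least $-1/(4N)$, whatever $g$ is. Theorem 3 establishes this balance without a local expansion of the reward.

### 6.2 Limitations and open problems

In the discounted design, $J$ depends on the visited histories. Successive updates therefore improve different objectives, and we obtain a common objective only in the episodic design or under Assumption 4. Corollary 1 requires known bounds on $C_0$ and $\tau$, and we do not know whether its logarithmic factors are needed. We make no claim that the iteration converges to a globally optimal policy.

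In Theorem 4, $\chi^2(\pi)$ can be exponential in the window length, or infinite. The sharper rate needs upper bounds $B$ and $C$. The objective of Algorithm 2 is in general not concave, whereas that of Algorithm 1 is concave within each exponential family in natural parameters. Finally, our lower bounds use particular classes. The optimal loss for each given class remains to be determined.

## Supporting material

### A Proof of Theorem 2

Inequality (6) says that $\Lambda(\pi)-\mathrm{pen}(\pi)\le G$. In case (C), take $G:=\ln\sum_\pi e^{\Lambda(\pi)-\mathrm{pen}(\pi)}$. Theorem 1(a) gives $\mathbb Ee^G\le1$.

In case (P), fix a model and omit its index. Let $\Gamma\subset[0,1]^m$ be the grid of mesh $1/\lceil\sqrt n\rceil$, so that $|\Gamma|\le(3\sqrt n)^m$. Given $\theta$, round each coordinate at random to a neighboring grid value, without bias. Call the result $\theta'$, and write $\mathbb E'$ for the mean over the rounding. Then $\mathbb E'\|\theta'-\theta\|^2\le m/(4n)$. Taylor's theorem gives, for all $u$ and $h$,
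$$
\mathbb E'\ln\pi_{\theta'}(u|h)\ge\ln\pi_\theta(u|h)-\epsilon,\qquad\epsilon:=\frac{\kappa m}{8n}.
$$
Since $w_t\le1$, it follows that $\mathbb E'L(\pi_{\theta'})\ge L(\pi_\theta)-n\epsilon$.

Jensen's inequality also gives $\mathbb E'\pi_{\theta'}(W)\ge e^{-|W|\epsilon}\pi_\theta(W)$ on every path. Multiply by $1-R_W\ge0$ and integrate over the continuations of $h_i$. This yields
$$
1-\mathbb E'V_W(\pi_{\theta'})\ge e^{-|W|\epsilon}\{1-V_W(\pi_\theta)\}\ge1-V_W(\pi_\theta)-|W|\epsilon .
$$
By (3), $N\,\mathbb E'J(\pi_{\theta'})\le NJ(\pi_\theta)+n\epsilon$. Consequently,
$$
\Lambda(\pi_\theta)\le\mathbb E'\Lambda(\pi_{\theta'})+2n\epsilon\le\max_{\theta'\in\Gamma}\Lambda(\pi_{\theta'})+\frac{\kappa m}4 .
$$
Thus (6) holds with
$$
G:=\ln\sum_k\sum_{\theta'\in\Gamma_k}\exp\Big\{\Lambda(\pi_{\theta'})+\frac{\kappa_km_k}4-\mathrm{pen}_k\Big\}.
$$
Theorem 1(a) and (5) give $\mathbb Ee^G\le\sum_kq_k\le1$. The two consequences for $G$ follow from the inequalities of Jensen and Markov.

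For (7), put $Z:=\int e^Ldq$. Theorem 1(a) and $0\le J\le1$ show that $Z$ is finite almost surely. The claim is trivial when $Z=0$. Averaging first over the posterior draw, we get
$$
\mathbb E\big[Z\,e^{-L(\pi_b)-N\{J(\tilde\pi)-J(\pi_b)\}}\big]=\int\mathbb Ee^{\Lambda(\pi)}q(d\pi)\le1 .
$$
Markov's inequality proves (7). $\square$

### B Proof of Theorem 4

**Lemma 3.** *For probability measures $P,P^\circ,P'$ and $0<\lambda\le1/2$,*
$$
\mathrm{KL}\big(P\,\|\,(1-\lambda)P^\circ+\lambda P'\big)\le50\,\mathrm{KL}(P\|P^\circ)+12\lambda^2\chi^2(P'\|P).
$$

*Proof.* We may assume that the right side is finite. Put $Q:=(1-\lambda)P^\circ+\lambda P'$ and $Q_0:=(1-\lambda)P+\lambda P'$. The Donsker–Varadhan inequality gives
$$
\int\ln\frac{dP^\circ}{dQ}\,dP\le\mathrm{KL}(P\|P^\circ)+\ln\{1+\chi^2(P^\circ\|Q)\}.
$$
Hence $\mathrm{KL}(P\|Q)\le2\,\mathrm{KL}(P\|P^\circ)+\chi^2(P^\circ\|Q)$.

Let $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and is bounded by both the KL and the $\chi^2$ divergence. Since $P^\circ\le2Q$,
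$$
\chi^2(P^\circ\|Q)\le(1+\sqrt2)^2H^2(P^\circ,Q)\le6H^2(P^\circ,Q).
$$
Convexity gives $H(Q_0,Q)\le H(P,P^\circ)$. Also $H^2(P,Q_0)\le\chi^2(Q_0\|P)=\lambda^2\chi^2(P'\|P)$. The triangle inequality through $P$ and $Q_0$ now yields
$$
H^2(P^\circ,Q)\le8\,\mathrm{KL}(P\|P^\circ)+2\lambda^2\chi^2(P'\|P).
$$
Combining these bounds proves the lemma. $\square$

For $\pi\in\Pi$, define the window mixture $\bar\pi$ by
$$
\bar\pi(W):=(1-\lambda)\pi^\circ(W)+\lambda\pi(W),\qquad P_W^{\bar\pi}:=(1-\lambda)P_W^{\pi^\circ}+\lambda P^\pi_W .
$$
Define $L(\bar\pi)$ and $J(\bar\pi)$ by the sums over windows in (2). Then $J(\bar\pi)=(1-\lambda)J(\pi^\circ)+\lambda J(\pi)$.

The inequalities (4) are preserved by mixtures. They are all that was used in Theorem 1(a) and in the first inequality of Theorem 1(b), so both statements hold for $\bar\pi$. Algorithm 2 is Algorithm 1 applied to the countable class of these mixtures. Inequality (8) therefore gives
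$$
\lambda N\,\mathbb E\{J(\pi)-J(\hat\pi_\lambda)\}\le\sum_Wp_W\,\mathbb E\,\mathrm{KL}(P_W^{\pi_b}\|P_W^{\bar\pi})+\mathrm{pen}(\pi).
$$
By Lemma 3 and the second inequality of Theorem 1(b) for $\pi^\circ$, the sum is at most $50\,\mathrm{KL}_n(\pi^\circ)+12\lambda^2N\chi^2(\pi)$. With (9), this proves (10). The last claim follows by substituting $\lambda$. $\square$

### C Proof of Theorem 5

Put
$$
X:=\sum_tQ^\beta_tu_t,\qquad Y:=\sum_tQ_t^\beta,\qquad s_t:=\sum_{j=t}^n\beta^{j-t},\qquad S:=\sum_ts_t .
$$
Then $|X|\le Y\le S$. When $Y>0$, the estimator is $X/Y$ clipped to $[-\frac12,\frac12]$. Hence $\hat\theta\ge\min\{X/S,\frac12\}$ whenever $X>0$.

The variable $X$ is a polynomial of degree at most two in the independent signs $u_0,\dots,u_n$. Its mean is $na+(n-1)\beta b$, and its linear part is $\frac12\sum_ts_tu_t$. Its standard deviation is therefore at least $S/(2\sqrt n)$.

Let $Z$ be the standardized version of $X$. Bonami's lemma states that a polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$ [28, Chapter 9]. Thus $\mathbb EZ^4\le81$, and Hölder's inequality gives $\mathbb E|Z|\ge1/9$. Since $\mathbb EZ=0$,
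$$
\tfrac1{18}\le\mathbb EZ_+\le\tfrac1{36}+\sqrt{\Pr(Z\ge\tfrac1{36})}.
$$
So the event $A:=\{X\ge\mathbb EX+S/(72\sqrt n)\}$ has probability at least $36^{-2}$, for all $a,b$.

*Case $1-\beta\le n^{-1/4}$.* Let $k=\lceil n^{1/4}\rceil$. Since $\beta^i\ge1-i(1-\beta)$, we have $s_t\ge k/2$ for $t\le n-k+1$. There are at least $n/2$ such $t$, so $S\ge n^{5/4}/4$. Take $b=0$ and $a=-n^{-1/4}/576$. Then $|\mathbb EX|\le S/(144\sqrt n)$. On $A$ we get $\hat\theta\ge1/(144\sqrt n)$, and the loss $|a|\hat\theta$ exceeds $10^{-5}n^{-3/4}$.

*Case $1-\beta>n^{-1/4}$.* Take $b=-\frac14$ and $a=\frac14-n^{-1/4}/8$. Then $\mathbb EX\ge n(a-\beta/4)\ge n^{3/4}/8$ and $S\le n^{5/4}$. On $A$ we get $\hat\theta\ge1/(8\sqrt n)$, and the loss $|a+b|\hat\theta$ is at least $n^{-3/4}/64$. $\square$

### D Proof of Theorem 6

**(a)** The states are $0,1,\dots,m$ and an absorbing state with reward zero. The initial state is $0$, and the actions are $\pm1$. Fix $\sigma\in\{\pm1\}^m$. Both actions are correct at state $0$, and only $\sigma_k$ is correct at state $k\ge1$. A correct action earns reward 1 and leads to each $k\ge1$ with probability $1/n$, and to $0$ otherwise. A wrong action earns 0 and leads to the absorbing state.

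The class consists of the policies $\pi_\sigma$ that play $\sigma_k$ at $k$ and $+1$ elsewhere. Let $\pi_b=\pi_\sigma$, so that $J(\pi_b)=1$. Draw $\sigma$ uniformly. Let $U$ be the number of states $k\ge1$ absent from $x_1,\dots,x_n$. Then $\mathbb EU=m(1-1/n)^{n-1}\ge m/e$. Given the data, the signs of these unseen states are independent and uniform.

Consider a fresh run of $\hat\pi$ on $W=[i,j]$. Draw in advance the $j-i$ states that it would visit if it made no error. If one of them is unseen, the run either has failed before reaching the first such state or fails there with probability $1/2$. Hence
$$
\mathbb E[1-V_W(\hat\pi)\mid\text{data}]\ge\tfrac12\{1-(1-U/n)^{j-i}\}.
$$

Let $g:=\lfloor1/(2(1-\beta))\rfloor\ge1$. Then $n/(4N)\le g\le n/(2N)\le n/2$ and $\beta^g\ge1/2$. The windows with $j-i\ge g$ have total weight $(n-g)(1-\beta)\beta^g\ge N/4$. Since $gU/n\le1/2$, we have $1-(1-U/n)^g\ge\frac34gU/n$. The expected loss, averaged over $\sigma$, is therefore at least
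$$
\frac14\cdot\frac12\cdot\frac34\cdot\frac1{4N}\cdot\frac me\ge\frac m{120N}.
$$

**(b)** An episode consists of one action $u\in\{0,1\}$, and the return is either $u$ or $1-u$. The two candidates choose $u=1$ with probability $p_\pm=\frac12\pm\epsilon$, where $\epsilon=1/(8\sqrt N)$. Their divergence over $N$ episodes is
$$
2N\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac{32N\epsilon^2}3=\frac16 .
$$
By Pinsker's inequality, their total variation distance is less than $1/3$.

Let $\hat p$ be the probability of $u=1$ under $\hat\pi$. The two events $|\hat p-p_\pm|<\epsilon$ are disjoint. For one of the two behavior policies, with parameter $p$, we therefore have $\Pr(|\hat p-p|\ge\epsilon)\ge1/3$. One direction of error has probability at least $1/6$. Choose the return that penalizes this direction. This choice does not change the law of $\hat p$.

**(c) and (d)** An episode moves from its fixed initial state to a uniform context $x\in\{1,\dots,M\}$. One action $u=\pm1$ is then taken, and a binary return is received. For $\sigma\in\{\pm1\}^M$ and $\xi\in\{\pm1\}$, let
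$$
\pi_b(u|x)=\frac{1+a\sigma_xu}2,\qquad \mathbb E[R|x,u]=\frac12+\frac{\xi(au-\sigma_x)}{2(1+a)}\in[0,1].
$$
Let $\pi_\pm(u)=(1\pm bu)/2$, and let $\pi_0$ be uniform. If $\bar u$ is the mean action of $\hat\pi$ over a uniform context, then
$$
J(\pi_\xi)-J(\hat\pi)=\frac{a(b-\xi\bar u)}{2(1+a)}. \tag{11}
$$

Draw $\xi$ and $\sigma$ uniformly. At a new context, $u$ is uniform and $\mathbb E[\sigma_x|u]=au$. Hence $\mathbb E[R|u,\xi]=1/2$. The $N$ contexts are distinct with probability at least $1-N^2/M$, and on this event the data are independent of $\xi$.

For (d), take $\Pi=\{\pi_+,\pi_-,\pi_0\}$. We have $\mathbb E[\xi\bar u]\le N^2/M$ and $2(1+a)\le3$. For large $M$, the mean of (11) is therefore at least $ab/4$, and some $(\xi,\sigma)$ attains this bound. In every instance, $\mathrm{KL}_n(\pi_0)/N\le a^2$ and $\chi^2(\pi_\xi)\le(a+b)^2/(1-a^2)\le6b^2$.

For (c), take $b=a$ and $\Pi=\{\pi_+,\pi_-\}$. The rule returns $\pi_{-\xi}$ with probability at least $\frac12-N^2/M$, and then (11) equals $a^2/(1+a)$. The mean $\bar\sigma$ of the signs satisfies $|\bar\sigma|\le a$ with probability tending to one as $M\to\infty$. For large $M$, some instance with $|\bar\sigma|\le a$ therefore has error probability at least $1/3$. In this instance,
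$$
\frac{\mathrm{KL}_n(\pi_\xi)}N=\frac{1-\xi\bar\sigma}2\,a\ln\frac{1+a}{1-a}\le\frac{(1+a)a^2}{1-a}.
$$
The inequality $(1-a)/(1+a)^2\ge1-3a$ completes the proof. $\square$

### E Proof of Theorem 7

Write $\Delta:=\eta(\pi)-\eta(\pi_b)$ and $S:=\Phi(\pi)-\Phi(\pi_b)$. If $\varphi$ has the stated form, then $\ln\rho\le\rho-1$ gives $S\le b\Delta$. Hence $S>0$ implies $\Delta>0$.

Conversely, let $\varphi$ be safe, and let $\mathcal C$ be the set of attainable pairs $(\Delta,S)$. This set is convex, because two problems can be combined by taking the disjoint union of their contexts. It does not meet the open cone $\{\Delta<0,\ S>0\}$. By separation, there are $\alpha,b\ge0$, not both zero, with $\alpha S\le b\Delta$ on $\mathcal C$. Negative values of $\Delta$ are attainable, so $\alpha>0$, and we may take $\alpha=1$.

Consider one context, with rewards $r_u$ and behavior probabilities $p_u$. The inequality $S\le b\Delta$ says that
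$$
p'\mapsto\sum_{u=1}^3\{p_u\varphi(r_u,p'_u)-br_up'_u\}
$$
is maximal on the open simplex at $p'=p$. Define $g(r,p):=p\,\partial_p\varphi(r,p)-br$. The first-order condition says that $g$ takes the same value at the three points $(r_u,p_u)$. Hence $g(r,p)=g(r',p')$ whenever $p+p'<1$.

Any two points can be compared with a third point of sufficiently small $p$, so $g$ equals a constant $a$. Integration gives $\varphi(r,p)=(a+br)\ln p+c(r)$. Finally, when all rewards are zero, $S=-a\,\mathrm{KL}(p\|p')$ must be nonpositive. Therefore $a\ge0$. $\square$

## References

[1] P. Dayan and G. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, vol. 9, no. 2, 1997.

[2] J. Peters and S. Schaal, "Reinforcement learning by reward-weighted regression for operational space control," in *International Conference on Machine Learning*, 2007.

[3] J. Kober and J. Peters, "Policy search for motor primitives in robotics," *Machine Learning*, vol. 84, 2011.

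[4] T. Ueno, K. Hayashi, T. Washio, and Y. Kawahara, "Weighted likelihood policy search with model selection," in *Advances in Neural Information Processing Systems*, 2012.

[5] G. Schwarz, "Estimating the dimension of a model," *The Annals of Statistics*, vol. 6, no. 2, 1978.

[6] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber, "Reward-weighted regression converges to a global optimum," in *AAAI Conference on Artificial Intelligence*, 2022.

[7] D. Russo, "Success conditioning as policy improvement: The optimization problem solved by imitating success," arXiv:2601.18175, 2026.

[8] M. Brun and X. A. Sun, "On the convergence of success conditioning for policy optimization," arXiv:2610.03642, 2026.

[9] P. Thomas, G. Theocharous, and M. Ghavamzadeh, "High confidence policy improvement," in *International Conference on Machine Learning*, 2015.

[10] N. Karampatziakis, P. Mineiro, and A. Ramdas, "Off-policy confidence sequences," in *International Conference on Machine Learning*, 2021.

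[11] B. London and T. Sandler, "Bayesian counterfactual risk minimization," in *International Conference on Machine Learning*, 2019.

[12] O. Sakhi, I. Aouali, P. Alquier, and N. Chopin, "Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning," in *Advances in Neural Information Processing Systems*, 2024.

[13] R. Wang, "The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs," arXiv:2610.24345, 2026.

[14] T. D. Simão, R. Laroche, and R. Tachet des Combes, "Safe policy improvement with an estimated baseline policy," in *International Conference on Autonomous Agents and Multiagent Systems*, 2020.

[15] C.-A. Cheng, T. Xie, N. Jiang, and A. Agarwal, "Adversarially trained actor critic for offline reinforcement learning," in *International Conference on Machine Learning*, 2022.

[16] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," in *Advances in Neural Information Processing Systems*, 2024.

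[17] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell, "Bridging offline reinforcement learning and imitation learning: A tale of pessimism," in *Advances in Neural Information Processing Systems*, 2021.

[18] N. Rajaraman, L. F. Yang, J. Jiao, and K. Ramchandran, "Toward the fundamental limits of imitation learning," in *Advances in Neural Information Processing Systems*, 2020.

[19] A. Farahmand and C. Szepesvári, "Model selection in reinforcement learning," *Machine Learning*, vol. 85, 2011.

[20] J. N. Lee, G. Tucker, O. Nachum, and B. Dai, "Model selection in batch policy optimization," arXiv:2112.12320, 2021.

[21] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, no. 4, 1991.

[22] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *The Annals of Statistics*, vol. 34, no. 5, 2006.

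[23] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures & Algorithms*, vol. 24, no. 3, 2004.

[24] M. Toussaint and A. Storkey, "Probabilistic inference for solving discrete and continuous state Markov decision processes," in *International Conference on Machine Learning*, 2006.

[25] I. Bojinov and N. Shephard, "Time series experiments and causal estimands: Exact randomization tests and trading," *Journal of the American Statistical Association*, vol. 114, 2019.

[26] J. M. Bernardo, "Expected information as expected utility," *The Annals of Statistics*, vol. 7, no. 3, 1979.

[27] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *Journal of Artificial Intelligence Research*, vol. 15, 2001.

[28] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
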